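\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sell}{\texttt{Sell}}
\newcommand{\GSR}{\texttt{GSR}}
\newcommand{\DGR}{\texttt{DGR}}
\newcommand{\AP}{\texttt{AP}}
\newcommand{\MEV}{\mathrm{MEV}}
\newcommand{\out}{\mathrm{out}}

\title{Without Fees, Refining the Greedy Sequencing Rule\\ Can Halve MEV but No More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy sequencing rule of Ferreira and Parkes limits how a miner may order the trades of a two-token exchange. Li et al.\ showed that, when there are no fees and the block opens at the external price, the miner's optimal profit under this rule is exactly $M$, the sum of the profits from back-running each user alone. They asked whether a refined rule could keep the profit small when users' transactions are random.

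We show that, in the same model, no refinement can. For every constant function market maker and every set of users' transactions, each refinement of the greedy rule leaves the miner at least $M/2$. For the constant product pool the constant is tight. We construct an efficiently computable and verifiable refinement under which the optimal profit is almost surely $(1/2+o(1))M$, when users have independent, identically distributed amounts of finite mean and independent, uniformly random directions. An asymptotically optimal miner can still execute every user at no worse than the standalone price.

Leaving the greedy family does not improve the constant for this pool. Among all sequencing rules that see only the directions and amounts of trades, $1/2$ is the best asymptotic ratio that one rule can guarantee for all such distributions.
\end{abstract}

\section{Introduction}

A decentralized exchange executes swaps one after another, and each swap changes the price seen by the next. The miner of a block chooses which swaps to include, may add its own, and fixes their order. The profit available from these choices is called Maximal Extractable Value (MEV)~\cite{daian}. Its best-known form is the sandwich attack~\cite{zhou}.

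Ferreira and Parkes~\cite{fp} proposed that miners commit to a publicly verifiable ordering constraint. Their \emph{greedy sequencing rule} requires the next trade to push the price toward its opening value whenever such a trade remains. This prevents sandwiches, but it still permits back-running. Li, Zhang, Li, Chen, Chen and Deng~\cite{li} computed what back-running is worth. Without trading fees, the miner's optimal profit is exactly $M$, the sum over all users of the arbitrage that each would create if executed alone.

The greedy rule usually allows many orders, so one may hope to lower this profit by allowing fewer. Li et al.\ remark that imposing a descending order does not help. Their first open problem asks for a rule that does. Concretely, they propose drawing users' transactions from a distribution and showing that, under a refined greedy rule, the miner is unlikely to earn much.

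\subsection{Our Contributions}

We answer this question negatively and determine the best possible improvement. We use the model of~\cite{li}: external prices are fixed, the block opens at the external price, and the miner may add any number of transactions. There are no fees unless stated otherwise. Write $M=M_\X+M_\Y$, splitting the sum according to the token that each user sells.

\emph{No refinement saves more than half.} For every pool and every set of users, the miner can build a block in which \emph{every} greedy order pays nearly $\max\{M_\X,M_\Y\}\ge M/2$ (Theorem~\ref{thm:refine}). It therefore does not help to break ties at random, with knowledge of the distribution, or with knowledge of which transactions are the miner's.

\emph{Half can be saved.} For the constant product pool we introduce the \emph{dyadic greedy rule}, which makes opposite trades of similar size execute next to one another. It has no parameters and needs no price oracle. Suppose users are independent, their amounts have a common distribution of finite mean, and each sells $\X$ with probability $p$ regardless of its amount. Then the optimal profit is almost surely $(\max\{p,1-p\}+o(1))M$ as the number of users grows (Theorem~\ref{thm:dyadic} and Corollary~\ref{cor:random}). This matches the lower bound for each such distribution. The users' guarantees of~\cite{li} continue to hold under an asymptotically optimal strategy (Theorem~\ref{thm:happy}).

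\emph{Other rules do not improve the constant.} In the constant product pool, consider any rule that sees only directions and amounts. If it never pays the miner more than $C\cdot M$, then it pays at least $(1-100Ca)\max\{M_\X,M_\Y\}$ on \emph{every} instance whose trades are at most a fraction $a$ of the reserves (Theorem~\ref{thm:competitive}). With no assumption on its worst case, the rule still cannot guarantee an asymptotic ratio below $\max\{p,1-p\}$ for all distributions of amounts, for any $0<p<1$ (Theorem~\ref{thm:minimax}).

Section~\ref{sec:fees} treats fees in the constant product pool. The upper bound holds for every fee. The lower bound for refinements holds up to a small loss when trades are large compared with the fee.

\subsection{Related Work}

\subsubsection{Sequencing Rules}
Ferreira and Parkes~\cite[Theorem 4.2]{fp} show, for a class of pools that includes the constant product pool, that every sequencing rule has some instance with a positive risk-free profit. Our lower bounds use the monetary utility of~\cite{li} and determine how large the profit must be. Section~\ref{sec:all} borrows from their impossibility result the idea that a rule cannot tell who owns the transactions of a block.

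McLaughlin et al.~\cite{clvr} order trades to reduce price volatility. They compare their rule with a variant of the greedy rule that always takes the smallest admissible trade. That variant is a refinement, so Theorem~\ref{thm:refine} applies to it. We know of no earlier refinement proved to reduce the optimal profit by a constant factor, and of no earlier limit on such a reduction.

\subsubsection{MEV Mitigation}
Bartoletti et al.~\cite{bartoletti} compute optimal MEV when the order is unconstrained. Our accounting uses the arbitrage potential of~\cite{li}, which also appears in~\cite{rediswap}. Chan, Wu and Shi~\cite{cws} avoid the impossibility of~\cite{fp} by settling a batch at once and matching opposite orders at the opening price. Later work studies the limits of batch mechanisms~\cite{trilemma,tight} and the redistribution of surplus~\cite{otter}. Those mechanisms change how trades are settled. Our rule obtains a partial form of matching by ordering alone.

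\section{Preliminaries}

\subsection{Constant Function Market Makers}
A pool holds reserves $(x,y)$ of tokens $\X$ and $\Y$ on a curve $y=F_y(x)$. As in~\cite{li}, $F_y$ is a differentiable decreasing bijection of $(0,\infty)$, and the marginal rate $r=|F_y'|$ is strictly decreasing. The block opens at $s_0=(x_0,y_0)$, where $r(x_0)$ equals the ratio of the external prices. We choose units so that both tokens have price $1$. Thus $r(x_0)=1$.

We describe a state by either of its displacements $u=x-x_0$ and $v=y-y_0$, which have opposite signs. The \emph{potential} of a state is
\[
\phi=u+v .
\]
It is a nonnegative convex function of $u$ and vanishes only at $s_0$.

The \emph{constant product pool} has $xy$ constant. For this pool we rescale so that $x_0=y_0=1$. Amounts are then fractions of the opening reserves, the two tokens play symmetric roles, and $\phi=u^2/(1+u)=v^2/(1+v)$.

\subsection{Execution of Transactions}
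A transaction has a \emph{direction} and an \emph{amount} $q>0$. The transaction $\Sell(\X,q)$ increases $u$ by $q$ and pays its owner the resulting decrease in $v$. The transaction $\Sell(\Y,q)$ is symmetric. There are no fees until Section~\ref{sec:fees}.

Let $\out(v,q)$ be the output of $\Sell(\X,q)$ at state $v$. Since $r$ is decreasing, $\out$ is increasing in $v$, and it is increasing and concave in $q$. The resulting state $v-\out(v,q)$ is increasing in $v$. In the constant product pool,
\begin{equation}\label{eq:out}
\out(v,q)=\frac{q(1+v)^2}{1+q(1+v)} .
\end{equation}

We call an executed transaction a \emph{step}. Its \emph{loss} is its amount minus its output, which equals the change it causes in $\phi$. A step is \emph{inward} if it sells $\X$ at a state with $u\le 0$ or sells $\Y$ at a state with $v\le0$. At every state at least one direction is inward. An inward step receives at least its \emph{standalone} output, the output it would receive at $s_0$.

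\subsection{Sequencing Rules}
\begin{definition}[Sequencing rule~\cite{fp,li}]
A sequencing rule $R$ assigns to $s_0$ and each finite multiset $B$ of transactions a nonempty set of valid orders of $B$.
\end{definition}
A transaction consists only of its direction and amount. Hence a rule does not see owners, and identical transactions are interchangeable. A rule is efficiently computable if a valid order can be found in polynomial time, and efficiently verifiable if validity can be tested in polynomial time.

\begin{definition}[Greedy sequencing rule~\cite{fp}, in the form used in~\cite{li}]
An order is \emph{greedy} if every step is inward or has the same direction as all later steps. The rule $\GSR$ allows all greedy orders. A \emph{refinement} is a sequencing rule that allows only greedy orders.
\end{definition}

\section{Miner's Strategy Space}

\begin{definition}[Strategy space~\cite{li}]
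Given a multiset $U$ of users' transactions, the miner selects some of them, adds finitely many of its own, and executes the resulting block in a valid order. Its profit is minus the total loss of its own steps. We write $\MEV_R(U)$ for the supremum of this profit under the rule $R$.
\end{definition}

The miner can discard transactions, so $\MEV_R(U)$ is nonnegative and nondecreasing in $U$.

The \emph{arbitragable profit} $\AP$ of a transaction is its loss when executed at $s_0$. In the constant product pool it is $\AP(q)=q^2/(1+q)$ in both directions. Let $M_\X(U)$ and $M_\Y(U)$ be the sums of $\AP$ over the transactions of $U$ that sell $\X$ and $\Y$, respectively, and let $M(U)=M_\X(U)+M_\Y(U)$. Theorem~1 of~\cite{li} states that $\MEV_{\GSR}(U)=M(U)$.

\subsection{Accounting for the Miner's Profit}
The \emph{inward prefix} of an order is its longest initial segment consisting of inward steps.

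\begin{lemma}\label{lem:account}
In any order, the miner's profit is the total loss of the users' steps minus the potential of the final state. In a greedy order, the profit is at most the total loss of the users' steps in the inward prefix, and each of these losses is at most the corresponding $\AP$.
\end{lemma}
\begin{proof}
The losses of all steps sum to the final potential, which gives the first claim. In a greedy order, the steps after the inward prefix have one direction and move away from $s_0$. Their losses are positive, so the miner gains nothing from those it owns. Apply the first claim to the prefix and use $\phi\ge0$. Finally, an inward step receives at least its standalone output.
\end{proof}

\section{Strategies under Other Sequencing Rules}

We first prove the lower bound for refinements and then give a rule that meets it. After that we turn to arbitrary rules and to fees.

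\subsection{Lower Bound for Refinements}
The back-runs of~\cite{li} are tailored to individual users, and a refinement can separate a back-run from its target. The miner can avoid this by cutting its back-runs into small interchangeable pieces.

\begin{theorem}\label{thm:refine}
Fix any pool, any $U$ and any $\delta\in(0,1)$. The miner can choose a block in which every greedy order gives it a profit of at least $(1-\delta)\max\{M_\X(U),M_\Y(U)\}$. Hence every refinement $R$ satisfies
\[
\MEV_R(U)\ \ge\ \max\{M_\X(U),M_\Y(U)\}\ \ge\ \tfrac12\,\MEV_{\GSR}(U).
\]
In the constant product pool, the miner needs at most $\lceil 12|U|/\delta\rceil$ transactions of its own.
\end{theorem}
\begin{proof}
Assume $M_\X\ge M_\Y$ and $M_\X>0$. The miner keeps only the users who sell $\X$. Let their amounts be $a_1,\dots,a_k$. For a parameter $\varepsilon>0$, it adds $\lceil T'/\varepsilon\rceil$ equal sales of $\Y$ with total amount
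\[
T'=\sum_i\out(\varepsilon,a_i).
\]
Each has amount at most $\varepsilon$.

We claim that every greedy order ends with $u\le0$. Suppose one ends with $u>0$. Then every sale of $\Y$ is inward, since otherwise only sales of $\Y$ would follow it and the order would end with $v>0$. Therefore $v\le\varepsilon$ throughout, and user $i$ receives at most $\out(\varepsilon,a_i)$. The final value of $v$ is $T'$ minus the users' outputs, so it is nonnegative. This contradicts $u>0$.

The miner thus receives at least $\sum_i a_i$ units of $\X$ and pays $T'$ units of $\Y$. As $\varepsilon\to0$, the difference $\sum_i a_i-T'$ tends to $\sum_i(a_i-\out(0,a_i))=M_\X$. This proves the bound on the profit.

In the constant product pool, put $T=\sum_i a_i/(1+a_i)$ and $\varepsilon=\min\{1,\delta M_\X/(3T)\}$. By~\eqref{eq:out}, $T'\le(1+\varepsilon)^2T\le(1+3\varepsilon)T$. The profit is therefore at least $M_\X-3\varepsilon T\ge(1-\delta)M_\X$. We have $T\le k$, and the Cauchy--Schwarz inequality gives $T^2\le kM_\X$. Hence $T'/\varepsilon\le4T/\varepsilon\le12k/\delta$.
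\end{proof}

\subsection{A Polynomial Time Rule That Meets the Bound}\label{sec:dyadic}
From now on the pool is the constant product pool.

A \emph{cell} is an interval $[k2^{-j},(k+1)2^{-j})$ with integers $k\ge1$ and $j$. Any two cells are nested or disjoint, and two amounts in the same cell differ by a factor less than $2$. For a multiset $B$, let $B_I$ consist of its transactions with amounts in $I$.

\begin{definition}[Dyadic greedy rule]
An order of $B$ is valid under $\DGR$ if it is greedy and, for every cell $I$, there is a possibly empty run of consecutive steps, all from $B_I$, such that the members of $B_I$ outside the run all have the same direction.
\end{definition}

The condition is imposed at all scales at once. This matters because the miner controls the length of the block, so a scale chosen from that length could be manipulated.

\begin{algorithm}[ht]
\caption{Computing a valid order under $\DGR$}\label{alg}
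\KwIn{The opening state $s_0$ and a multiset $B$ of transactions.}
Form the inclusion tree on $B$ and the distinct nonempty sets $B_I$.

\For{each node $N$ of the tree, in depth-first post-order}{
\While{the unexecuted members of $N$ include both directions}{
Execute one of them that is inward at the current state.
}}
Execute the remaining transactions in any order.
\end{algorithm}

\begin{theorem}\label{thm:dyadic}
In the constant product pool, $\DGR$ is an efficiently computable and verifiable refinement. Let $U$ contain $n$ transactions, let $\eta$ be an integer power of $2$, and let $Q$ be a positive multiple of $\eta$. Then
\begin{equation}\label{eq:upper}
\MEV_{\DGR}(U)\le\sum_I\max\{M_\X(U_I),M_\Y(U_I)\}+M(U_{[Q,\infty)})+\eta n+\frac{Q^2}{\eta},
\end{equation}
where the sum is over the cells of length $\eta$ contained in $[\eta,Q)$.
\end{theorem}

The bound does not depend on how many transactions the miner adds. The reason is that a run of opposite trades of similar size centers itself around $s_0$, after which each trade loses almost nothing.

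\begin{lemma}\label{lem:zigzag}
Consider consecutive inward steps, starting at any state, with amounts in $[q,q+\eta]$. Their losses $\ell_t$ satisfy $\sum_t(\ell_t-\eta)^+\le2q$.
\end{lemma}
\begin{proof}
Put $q'=q+\eta$. If $\AP(q')\le\eta$, every loss is at most $\eta$ and we are done. So assume $\AP(q')>\eta$, that is, $\out(0,q')<q$.

Say that a sale of $\X$ \emph{crosses} if it ends with $u>0$, and that a sale of $\Y$ crosses if it ends with $v>0$. An inward step that does not cross has nonpositive loss. We may therefore discard all steps before the first crossing.

A crossing sale of $\X$ ends with $0<u\le q'$, and hence with $-v\le\out(0,q')<q$. The next step is inward, so it sells at least $q$ units of $\Y$ and also crosses. By symmetry and induction, all remaining steps cross and their directions alternate.

Let $v_1,\dots,v_J\ge0$ be the states at which the sales of $\X$ start. Define
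\[
G(v)=v-\out(v,q')+q .
\]
Between $v_j$ and $v_{j+1}$, at most $q'$ units of $\X$ are sold and then at least $q$ units of $\Y$ are sold. Hence $v_{j+1}\ge G(v_j)$. The function $G$ is increasing, $G(v)-v$ is decreasing, and $G(0)>0$. Set $z_1=0$ and $z_{j+1}=G(z_j)$. By induction, the sequence $(z_j)$ is increasing and $z_j\le v_j$ for $j\le J$.

At a fixed state, the loss is a convex function of the amount and vanishes at amount zero. The loss $\ell$ of the $j$th sale of $\X$ is therefore at most $(q'-\out(v_j,q'))^+$. It follows that
\[
(\ell-\eta)^+\le(G(v_j)-v_j)^+\le G(z_j)-z_j=z_{j+1}-z_j .
\]
Summing over $j$ gives at most $z_{J+1}\le G(v_J)$. The last sale of $\X$ crosses, so $v_J-\out(v_J,q')<0$ and $G(v_J)<q$. The sales of $\Y$ contribute at most $q$ by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyadic}]
Algorithm~\ref{alg} executes inward steps followed by steps of a single direction, so its output is greedy. Fix a cell $I$ with $B_I$ nonempty. The steps executed while processing the subtree of $B_I$ are consecutive and belong to $B_I$. No member of $B_I$ is executed before them, and the members left after them have one direction. The output is thus valid.

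The tree has at most $2|B|-1$ nodes. If the amounts are rationals of at most $b$ bits, only $O(b)$ cell lengths are needed to list the nodes. Each step acts on the state by a fractional linear map, so all states have polynomial bit length. Hence the algorithm runs in polynomial time. To verify an order, check that it is greedy and try all $O(|B|^2)$ runs for each set $B_I$.

For~\eqref{eq:upper}, fix any valid block. By Lemma~\ref{lem:account}, it suffices to bound the losses of the users in the inward prefix. A user with amount below $\eta$ loses at most $\AP(\eta)\le\eta$. The users with amounts at least $Q$ lose at most $M(U_{[Q,\infty)})$ in total.

Now take a cell $I=[k\eta,(k+1)\eta)$ with $1\le k<Q/\eta$. The part of its run that lies in the inward prefix satisfies Lemma~\ref{lem:zigzag}. The users in that part lose at most $\eta$ each, plus $2k\eta$ in total. The other users of $U_I$ in the prefix lie outside the run, so they have one direction. They lose at most $\max\{M_\X(U_I),M_\Y(U_I)\}$. Summing and using $\sum_{k<Q/\eta}2k\eta\le Q^2/\eta$ completes the proof.
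\end{proof}

Let $\nu$ be a distribution on $(0,\infty)$ and let $p\in[0,1]$. Let $\mathcal D(\nu,p)$ be the distribution of a transaction whose amount is drawn from $\nu$ and which, independently, sells $\X$ with probability $p$. Let $U_n$ consist of the first $n$ terms of a sequence of independent draws from $\mathcal D(\nu,p)$.

\begin{corollary}\label{cor:random}
In the constant product pool, if $\nu$ has finite mean, then almost surely
\[
\lim_{n\to\infty}\frac{\MEV_{\DGR}(U_n)}{M(U_n)}=\max\{p,1-p\},
\]
and every refinement $R$ has $\liminf_n\MEV_R(U_n)/M(U_n)\ge\max\{p,1-p\}$.
\end{corollary}
\begin{proof}
Let $\mu=\E_{q\sim\nu}\AP(q)$, which is positive and finite. By the strong law of large numbers, $M_\X(U_n)/n\to p\mu$ and $M_\Y(U_n)/n\to(1-p)\mu$. Theorem~\ref{thm:refine} gives the lower bounds. For fixed $\eta$ and $Q$, applying the strong law to each of the finitely many terms of~\eqref{eq:upper} gives
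\[
\limsup_n\frac{\MEV_{\DGR}(U_n)}{n}\le\max\{p,1-p\}\,\mu+\E\bigl[\AP(q)\mathbf 1_{q\ge Q}\bigr]+\eta .
\]
Take $\eta=2^{-j}$ and $Q=j$, and let $j\to\infty$.
\end{proof}

The optimal strategy of~\cite{li} executes every user at the standalone price. The next theorem shows that the reduction in MEV is compatible with this guarantee.

\begin{theorem}\label{thm:happy}
In the constant product pool, let $q_{\max}$ be the largest amount in $U$, and suppose $M_\X(U)\ge M_\Y(U)$. Under $\DGR$ there is a strategy with profit at least $M_\X(U)-q_{\max}$ that executes every user with at least its standalone output. In this strategy, the total loss of the users who sell $\Y$ is nonpositive. The symmetric statement holds when $M_\Y(U)\ge M_\X(U)$.
\end{theorem}
\begin{remark}
In the setting of Corollary~\ref{cor:random}, $q_{\max}=o(n)$ almost surely. The strategy is therefore asymptotically optimal.
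\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:happy}]
First execute the users who sell $\X$, one at a time. After each, return exactly to $s_0$ by selling $\Y$ in pieces smaller than half of the smallest amount in $U$. These steps are inward and earn $M_\X(U)$.

Let $b_1\le\dots\le b_m$ be the amounts of the users who sell $\Y$. For $j=1,\dots,m$, execute the miner's own $\Sell(\X,b_j)$ and then the user's $\Sell(\Y,b_j)$. Suppose that $0\le v\le b_j$ before pair $j$, as is true for $j=1$. Since $u+v\ge0$, the first step ends with $0\le u\le b_j$. For the same reason, the second ends with $0\le v\le b_j$. By induction all steps are inward, so every user receives at least its standalone output.

A cell that contains a piece from the first phase contains only such pieces, and the empty run suffices. For any other cell, the pairs with amounts in the cell form a run, and the members outside it are users who sell $\X$. The order is thus valid.

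Let $(u,v)$ be the final state. In the second phase the miner pays $\sum_jb_j$ and receives $\sum_jb_j-v$, so it loses $v\le q_{\max}$. The users pay $\sum_jb_j$ and receive $\sum_jb_j-u$, so they lose $u\le0$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Rules}\label{sec:all}
A rule that is not greedy can defeat the block of Theorem~\ref{thm:refine} by giving the small pieces bad prices. But those pieces might belong to users, in which case the miner profits from the other side of the block. The difficulty is that a rule can also end the block far from $s_0$, so that the users' losses stay in the pool. The next lemma accounts for both possibilities.

\begin{lemma}\label{lem:dichotomy}
Let $C\ge1$ and $0<a<1/(100C)$. Let $A$ be a nonempty multiset of sales of $\X$ with amounts $a_i\le a$. Let $Z$ be a multiset of sales of $\Y$, each of amount at most $\varepsilon$, with total amount $T=\sum_ia_i/(1+a_i)$. Suppose $\varepsilon T\le a^2M(A)$. Then, for every order of $A\cup Z$, at least one of the following holds.
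\begin{enumerate}
\item[(i)] A miner who owns exactly $Z$ earns more than $(1-100Ca)M(A)$.
\item[(ii)] For some $S\subseteq A$ and $Z'\subseteq Z$, a miner who owns all steps except $S\cup Z'$ earns more than $C\cdot M(S\cup Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\phi(u)=u^2/(1+u)$, and let $w$ be the final value of $u$. The owner of $Z$ pays $T$ and receives $\sum_ia_i-w$, so its profit is $M(A)-w$. Suppose that both alternatives fail. The failure of (i) gives
\begin{equation}\label{eq:w}
w\ge100Ca\,M(A)>0,\qquad\text{and hence}\qquad\varepsilon T\le aw/2 .
\end{equation}

Split the potential into $\phi^+=\phi\mathbf 1_{u>0}$ and $\phi^-=\phi\mathbf 1_{u<0}$. Step $i\in A$ moves $u$ across a closed interval $J_i$ of length $a_i$. Let it raise $\phi^+$ by $g_i\ge0$ and lower $\phi^-$ by $d_i\ge0$, so that its loss is $g_i-d_i$. Put $\Lambda=\sum_id_i$. By Lemma~\ref{lem:account},
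\begin{equation}\label{eq:balance}
M(A)-w=\sum_{i\in A}g_i-\Lambda-\phi(w).
\end{equation}

\textbf{Step 1: a small set of steps pays for the final state.} We find $S\subseteq A$ with
\begin{equation}\label{eq:S}
M(S)\le6aw\qquad\text{and}\qquad\sum_{i\in S}(g_i-d_i)\ge\phi(w)-2aw .
\end{equation}
If $w<a$, take $S=\emptyset$, since $\phi(w)\le w^2\le aw$.

Suppose $w\ge a$. Only the steps of $A$ increase $u$, so the intervals $J_i$ cover $[0,w]$. Let $S$ index a minimal subcover. Its intervals lie in $[-a,w+a]$. No point lies in three of them, because among three intervals with a common point, one is contained in the union of the others. Hence $\sum_{i\in S}a_i\le2(w+2a)\le6w$, and $M(S)\le\sum_{i\in S}a_i^2\le6aw$.

Since these intervals cover $[0,w]$, we have $\sum_{i\in S}g_i\ge\phi(w)$. An interval of the subcover with $d_i>0$ must contain $0$, and by minimality only one does. Thus $\sum_{i\in S}d_i\le\phi(-a)\le2a^2\le2aw$. This proves~\eqref{eq:S}.

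\textbf{Step 2: $\Lambda$ is small.} The function $\phi^-$ vanishes at the start and at the end, so the steps of $Z$ raise it by $\Lambda$ in total. Let $Z'$ consist of the steps of $Z$ that start with $v\ge0$. The loss of such a step equals the amount by which it raises $\phi^-$. Any other step of $Z$, of amount $b$, raises $\phi^-$ by at most $\AP(b)\le\varepsilon b$. The total loss of $Z'$ is therefore at least $\Lambda-\varepsilon T$. Also $M(Z)\le\varepsilon T$.

By Lemma~\ref{lem:account} and~\eqref{eq:S}, a miner who owns all steps except $S\cup Z'$ earns at least $\Lambda-\varepsilon T-2aw$. Since (ii) fails, \eqref{eq:w} and~\eqref{eq:S} give
\begin{equation}\label{eq:Lambda}
\Lambda\le\varepsilon T+2aw+C(6aw+\varepsilon T)\le9Caw .
\end{equation}

\textbf{Step 3: a contradiction.} Let $h_i$ be the length of $J_i\cap(-\infty,0]$. By convexity, and since $\phi'(u)\le2u$ for $u\ge0$,
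\[
g_i\ge\phi(a_i-h_i)\ge\AP(a_i)-2a_ih_i,\qquad d_i\ge\phi(-h_i)\ge h_i^2 .
\]
In~\eqref{eq:balance}, use this bound on $g_i$ for $i\notin S$, and use $\sum_{i\in S}g_i\ge\phi(w)-2aw$ for the rest. We obtain
\[
w\le2aw+M(S)+\Lambda+2\sum_ia_ih_i\le17Caw+2\Bigl(\Lambda\sum_ia_i^2\Bigr)^{1/2},
\]
where the last step uses \eqref{eq:S}, \eqref{eq:Lambda}, the Cauchy--Schwarz inequality and $\sum_ih_i^2\le\Lambda$. Now $\sum_ia_i^2\le(1+a)M(A)\le1.01M(A)$. By~\eqref{eq:Lambda} and~\eqref{eq:w},
\[
\Lambda\sum_ia_i^2\le9.09\,w\cdot Ca\,M(A)\le0.0909\,w^2 .
\]
Therefore $w\le0.17w+0.61w$, which contradicts $w>0$.
\end{proof}

If the order is valid under $R$, alternative (ii) implies
\begin{equation}\label{eq:violate}
\MEV_R(S\cup Z)>C\cdot M(S\cup Z).
\end{equation}
Indeed, given the users $S\cup Z$, the miner keeps $S\cup Z'$ and supplies its own copies of all the other transactions of $A\cup Z$. The rule sees the same block, so the same order is valid.

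\begin{theorem}\label{thm:competitive}
In the constant product pool, let $C\ge1$ and let $R$ be any sequencing rule with $\MEV_R(W)\le C\cdot M(W)$ for all $W$. Then every $U$ whose amounts are at most $a$ satisfies
\[
\MEV_R(U)\ge(1-100Ca)\max\{M_\X(U),M_\Y(U)\}.
\]
\end{theorem}
\begin{proof}
We may assume $a<1/(100C)$, $M_\X\ge M_\Y$ and $M_\X>0$. Let $A$ consist of the users who sell $\X$. Choose $Z$ as in Lemma~\ref{lem:dichotomy}, with $\varepsilon$ small enough, and take a valid order of $A\cup Z$. The hypothesis on $R$ excludes~\eqref{eq:violate}, so (i) holds.
\end{proof}

A rule might accept a very bad worst case in exchange for a good average case. The next theorem shows that it gains nothing in this way if it must handle every distribution of amounts. For finitely supported $\nu$, define
\[
\gamma_R(\nu,p)=\limsup_{n\to\infty}\frac{\E\,\MEV_R(U_n)}{\E\,M(U_n)} .
\]

\begin{theorem}\label{thm:minimax}
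In the constant product pool, for every $p\in(0,1)$,
\[
\min_R\ \sup_\nu\ \gamma_R(\nu,p)=\max\{p,1-p\},
\]
where $R$ ranges over all sequencing rules and $\nu$ over finitely supported distributions. The rule $\DGR$ attains the minimum. The lower bound holds even if $\nu$ has at most two atoms.
\end{theorem}
\begin{proof}
Since $\MEV_{\DGR}\le M$, Corollary~\ref{cor:random} and bounded convergence give $\gamma_{\DGR}(\nu,p)=\max\{p,1-p\}$.

For the lower bound, fix $R$ and assume $p\ge1/2$ by symmetry. We may assume that $\gamma_R(\nu,p)\le1$ for every $\nu$ with at most two atoms, since otherwise we are done. Put $L=\lceil2/(1-p)\rceil$ and $C=3L$. Fix $0<a<1/(100C)$, and set $N=\lceil a^{-2}\rceil$ and $\varepsilon=a/((1+a)N)$.

We claim that there is an $n_0$ such that $\MEV_R(W)\le C\cdot M(W)$ whenever $|W|\ge n_0$ and all amounts in $W$ lie in $\{a,\varepsilon\}$. Suppose not, and take counterexamples $W_j$ with $|W_j|\to\infty$. Passing to a subsequence, let the fraction of their transactions with amount $a$ tend to $\lambda$. Then
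\[
M(W_j)/|W_j|\to\mu:=\lambda\AP(a)+(1-\lambda)\AP(\varepsilon)>0 .
\]
Define $\nu(a)=(1-\kappa)\lambda+\kappa/2$ and $\nu(\varepsilon)=1-\nu(a)$, where $\kappa\in(0,1/2]$ is small enough that $\E_\nu\AP\le2\mu$. Then $2\nu(a)>\lambda$ and $2\nu(\varepsilon)>1-\lambda$.

Draw $L|W_j|$ transactions from $\mathcal D(\nu,p)$. In each direction, the expected number with amount $a$ is at least $2\nu(a)|W_j|$, and the expected number with amount $\varepsilon$ is at least $2\nu(\varepsilon)|W_j|$. By the law of large numbers, the sample contains $W_j$ with probability tending to one. Since $\MEV_R$ is nonnegative and monotone, and $\gamma_R(\nu,p)\le1$,
\[
\MEV_R(W_j)\le(1+o(1))\,L|W_j|\cdot2\mu=(2L+o(1))M(W_j).
\]
This contradicts the choice of $W_j$ and proves the claim.

Now let $\nu$ be the point mass at $a$. Let $A$ consist of the $k$ users in $U_n$ who sell $\X$, and let $Z$ consist of $kN$ copies of $\Sell(\Y,\varepsilon)$. Their total amount is $T=ka/(1+a)$. Since $M(A)=aT$ and $\varepsilon\le a^3$, Lemma~\ref{lem:dichotomy} applies whenever $k\ge1$. If $k\ge\max\{n_0,1\}$, the claim excludes~\eqref{eq:violate}, so $\MEV_R(U_n)\ge(1-100Ca)M(A)$. As $k/n\to p$ almost surely, we get $\gamma_R(\nu,p)\ge(1-100Ca)p$. The constant $C$ depends only on $p$, so letting $a\to0$ finishes the proof.
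\end{proof}

\subsection{Bounds When $f>0$}\label{sec:fees}
Suppose that a fraction $f\in(0,1)$ of each payment is taken as a fee and does not enter the reserves, as in~\cite{li}. We measure amounts net of the fee. States then evolve as before, but a transaction of amount $q$ costs its owner $q/(1-f)$. We continue to use the word loss for the change in $\phi$.

Let $\Phi$ be the largest profit that one trade can earn from a given state. For $u\ge0$,
\begin{equation}\label{eq:Phi}
\Phi=\int_0^u\Bigl(1-\frac{r(x_0+t)}{1-f}\Bigr)^+dt,\qquad\phi=\int_0^u\bigl(1-r(x_0+t)\bigr)\,dt,
\end{equation}
and the formulas for $v\ge0$ are symmetric. The arbitragable profit $\AP^f$ of~\cite{li} is the value of $\Phi$ after executing the transaction at $s_0$. Define $M^f$, $M^f_\X$ and $M^f_\Y$ from it as before. Lemma~2 of~\cite{li} gives $\MEV_{\GSR}\le M^f$.

\begin{theorem}\label{thm:fees}
In the constant product pool with any fee $f\in(0,1)$, inequality~\eqref{eq:upper} holds with $M^f,M^f_\X,M^f_\Y$ in place of $M,M_\X,M_\Y$. If every amount in $U$ is at least $b>0$, then every refinement $R$ satisfies
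\[
\MEV_R(U)\ge\Bigl(1-\frac{f}{(1-f)b}\Bigr)\max\{M^f_\X(U),M^f_\Y(U)\}.
\]
\end{theorem}
\begin{proof}
A step owned by the miner earns at most the decrease it causes in $\Phi$. This is because two consecutive trades earn no more than the single trade between their endpoints. The miner's steps after the inward prefix earn nothing. Its profit is therefore at most the total change in $\Phi$ caused by the users in the inward prefix.

For each such user, the change is at most $\AP^f$. By~\eqref{eq:Phi} and the symmetry of the pool, $\Phi$ is a nondecreasing $1$-Lipschitz function of $\phi$. Hence the change is also at most the positive part of the user's loss. With these two bounds, the proof of~\eqref{eq:upper} applies unchanged.

For the lower bound, we may assume that the factor in parentheses is positive. Use the block of Theorem~\ref{thm:refine}. Its states are unchanged, and the miner now pays $T'/(1-f)$. As $\varepsilon\to0$, the guaranteed profit tends to
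\[
\sum_i\Bigl(a_i-\frac{a_i}{(1-f)(1+a_i)}\Bigr)=\sum_i\AP(a_i)\Bigl(1-\frac{f}{(1-f)a_i}\Bigr).
\]
Use $a_i\ge b$ and $\AP\ge\AP^f$. The other direction is symmetric.
\end{proof}

\section{Discussion and Open Problems}

\noindent\textbf{Short Blocks.}
Theorems~\ref{thm:refine} and~\ref{thm:competitive} hold for any number of users, but the factor of two achieved by $\DGR$ is asymptotic. When amounts are of order $q\ll1$, the error terms in~\eqref{eq:upper} are small relative to $M$ only if $n\gg q^{-2}$. Can a refinement approach the same factor at a rate that does not depend on the depth of the pool?

\vspace{1.5mm}
\noindent\textbf{Amounts That Depend on Direction.}
If sellers of $\X$ and sellers of $\Y$ have different distributions of amounts, the first term of~\eqref{eq:upper} can exceed $\max\{M_\X,M_\Y\}$ by a constant factor. The best constant for such a pair of distributions remains open.

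\vspace{1.5mm}
\noindent\textbf{Rules Built for One Distribution.}
Theorem~\ref{thm:refine} covers refinements designed for a known distribution. In Theorem~\ref{thm:minimax}, however, the distribution is chosen after the rule. We have not determined what a non-greedy rule can achieve on one fixed distribution if it may perform arbitrarily badly on others.

\vspace{1.5mm}
\noindent\textbf{Trades Comparable to the Fee.}
The lower bound of Theorem~\ref{thm:fees} is vacuous when some amounts are below $f/(1-f)$. The NP-hardness construction of~\cite{li} relies on trades of this size, which the miner uses to return the pool to its opening state for free. It would be interesting to know how much a refinement can save by obstructing this use of small trades.

\begin{thebibliography}{11}
\bibitem{daian} P. Daian, S. Goldfeder, T. Kell, Y. Li, X. Zhao, I. Bentov, L. Breidenbach and A. Juels. Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. \emph{IEEE S\&P}, 2020.
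\bibitem{zhou} L. Zhou, K. Qin, C. F. Torres, D. V. Le and A. Gervais. High-frequency trading on decentralized on-chain exchanges. \emph{IEEE S\&P}, 2021.
\bibitem{fp} M. V. X. Ferreira and D. C. Parkes. Credible decentralized exchange design via verifiable sequencing rules. \emph{STOC}, 2023. arXiv:2209.15569.
\bibitem{li} Y. Li, M. Zhang, J. Li, E. Chen, X. Chen and X. Deng. MEV makes everyone happy under greedy sequencing rule. arXiv:2309.12640, 2023.
\bibitem{clvr} R. McLaughlin, N. Chemaya, D. Liu and D. Malkhi. CLVR ordering of transactions on AMMs. arXiv:2408.02634, 2024.
\bibitem{bartoletti} M. Bartoletti, J. H. Chiang and A. Lluch-Lafuente. Maximizing extractable value from automated market makers. arXiv:2106.01870, 2021.
\bibitem{rediswap} M. Zhang, S. Yang and F. Zhang. RediSwap: MEV redistribution mechanism for CFMMs. arXiv:2410.18434, 2024.
\bibitem{cws} T.-H. H. Chan, K. Wu and E. Shi. Mechanism design for automated market makers. \emph{AFT}, 2025.
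\bibitem{trilemma} Y. Li, E. Shi and M. Zhang. A trilemma in AMM mechanism design. arXiv:2605.27602, 2026.
\bibitem{tight} C. Zhang, L. Xia, E. Shi, M. Zhang, Q. Han and Y. Li. Tight characterizations of AMM mechanism design under weak efficiency. arXiv:2610.36635, 2026.
\bibitem{otter} E. Shi, M. Zhang, H. Chung and Y. Li. Otter: A provably MEV-resilient automated market maker via surplus redistribution. arXiv:2609.03474, 2026.
\end{thebibliography}

\end{document}
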